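# Sharp worst-case rates for the discretization of a Pareto set in convex quadratic optimization on a polytope

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how slowly the non-dominated points of a sample with dispersion $t$ can approach the efficient set of $d\ge2$ convex quadratic objectives, with possibly singular Hessians, on a polytope in $\mathbb R^q$, $q\ge2$. Suppose that every weakly efficient point is efficient and that distinct efficient points have distinct images. Then the Hausdorff distance is $O(t^{1/\min\{d+1,q\}})$ in the decision space and $O(t^{1/\min\{d,q\}})$ in the objective space. For all $d$ and $q$, we construct such problems in which the coverage error alone attains these orders on a slightly tilted cubic grid. In particular, the $O(\sqrt t)$ Hausdorff distance and $O(t)$ coverage error, known for two positive definite objectives with an interior efficient set, can both degrade to order $t^{1/3}$ in the decision space for two semidefinite objectives. The coverage bounds come from a sharp quantitative form of the Arrow–Barankin–Blackwell density theorem for this class of problems.

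**Keywords** multi-objective optimization · convex quadratic · coverage error · Hausdorff distance · lower bound

## 1 Introduction

Ondes and Hunter [9] prove a square-root bound for the discretization error in bi-objective convex quadratic optimization. They assume positive definite Hessians and an efficient set in the interior of the feasible set. We ask what remains of their bound without these two assumptions, which exclude linear objectives, rank-deficient least squares objectives, and binding constraints. We study

$$\text{minimize}\quad f(x)=(f_1(x),\dots,f_d(x))\quad\text{s.t.}\quad x\in\mathcal X,\tag{Q}$$

where each $f_k$ is a convex quadratic and $\mathcal X\subset\mathbb R^q$ is a polytope. Write $\mathcal E$ for the efficient set, $\mathcal W\supseteq\mathcal E$ for the weakly efficient set, and $\mathcal P=f(\mathcal E)$ for the Pareto set.

Given a sample $\mathcal X_m\subset\mathcal X$ of $m\ge1$ points, let $\mathcal E_m$ consist of the sample points that no sample point dominates, and let $\mathcal P_m=f(\mathcal E_m)$. The *dispersion* of the sample is

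$$t:=\sup_{x\in\mathcal X}\min_{\tilde x\in\mathcal X_m}\|x-\tilde x\|.$$

*Example 1* Let $f_1=w+x_1^2$ and $f_2=w+x_2^2-x_1$ on the prism $0\le x_2\le x_1\le 1/8$, $0\le w\le 1/8$. Each objective has a unique feasible minimizer, and $\mathcal E=\mathcal W$ is the segment $x_2=w=0$. We show in §3 that, on suitable cubic grids, some efficient point is at distance at least $ct^{1/3}$ from $\mathcal E_m$, where $c>0$ is a constant.

### 1.1 Problem Statement

For each $d$ and $q$, find the best powers of $t$ that bound the coverage errors $\operatorname{dist}(\mathcal E,\mathcal E_m)$, $\operatorname{dist}(\mathcal P,\mathcal P_m)$ and the Hausdorff distances $\mathbb H(\mathcal E,\mathcal E_m)$, $\mathbb H(\mathcal P,\mathcal P_m)$ under the assumptions in §1.4. The constants may depend on (Q), but not on the sample.

### 1.2 Related Literature and Our Contributions

The closest work is [9], where both Hausdorff distances are $O(\sqrt t)$. That paper contrasts this rate with an $O(t)$ bound on the coverage error [12], which it takes from [11, Ch. 6]. Later work by the same authors on simulation optimization uses a different performance indicator [10]. Efficient sets of strictly convex quadratics under constraints are described in [2]. Bounds on the distance from an almost efficient point to $\mathcal W$ are available for linear [4] and strongly convex [16] objectives.

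Coverage requires a different kind of argument. The sample point nearest to $z\in\mathcal E$ may be dominated, so we know only that some $x\in\mathcal E_m$ satisfies $f_k(x)\le f_k(z)+O(t)$ for all $k$. In general, such additive guarantees do not control the coverage error [19]. One can apply the error bound of Wang and Pang [18] for convex quadratic inequalities, but its constant depends on $z$ and its exponent can be exponentially small in $d$. This loss is unavoidable when $z$ is held fixed (Remark 1).

We show that the correct exponents are nevertheless $1/\min\{d+1,q\}$ and $1/\min\{d,q\}$. Our lower bounds hold for the coverage error, so the gap between coverage error and Hausdorff distance found in [9] disappears in the worst case. For the matching coverage bounds, we first move $z$ to a nearby efficient point with moderate trade-offs. Arrow, Barankin, and Blackwell [1] show that minimizers of positively weighted sums are dense in the Pareto set. We determine the worst-case rate of this density for (Q). We are not aware of published versions of these rates.

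### 1.3 Notation and Terminology

The norm $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. For nonempty bounded sets, $\operatorname{dist}(\mathcal A,\mathcal B):=\sup_{x\in\mathcal A}\inf_{y\in\mathcal B}\|x-y\|$, and $\mathbb H(\mathcal A,\mathcal B)$ is the larger of $\operatorname{dist}(\mathcal A,\mathcal B)$ and $\operatorname{dist}(\mathcal B,\mathcal A)$.

The relation $\leqq$ is componentwise. A point $y$ *dominates* $x$ if $f(y)\leqq f(x)$ and $f(y)\ne f(x)$. It *strictly dominates* $x$ if $f_k(y)<f_k(x)$ for all $k$. A feasible point is *efficient* (*weakly efficient*) if no feasible point dominates (strictly dominates) it.

We write $a\lesssim b$, or $b\gtrsim a$, if $a\le Cb$ for a constant $C$ that depends only on $f$ and $\mathcal X$. Thresholds implied by "small enough" also depend only on $f$ and $\mathcal X$.

### 1.4 Standing Assumptions and Preliminaries

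**Assumption 1** *We have $d,q\ge2$, and $\mathcal X\subset\mathbb R^q$ is a compact convex polytope with nonempty interior. Each objective is a nonconstant function $f_k(x)=\frac12\|A_kx\|^2+c_k^\intercal x+b_k$, where $A_k$ may have any rank, including zero.*

Assumption 1 is always in force. We use the next assumption only where stated. It holds automatically for strictly convex objectives, and §A.2 shows that neither part can be dropped.

**Assumption 2** *We have $\mathcal W=\mathcal E$, and $f$ is one-to-one on $\mathcal E$.*

For nonnegative weights $\lambda\in\mathbb R^d$, let $f_\lambda:=\sum_k\lambda_kf_k$ and $\mathcal S(\lambda):=\operatorname{argmin}_{\mathcal X}f_\lambda$. Then $\mathcal S(\lambda)\subseteq\mathcal W$ if $\lambda\ne0$, and $\mathcal S(\lambda)\subseteq\mathcal E$ if all weights are positive. Let $N(x)$ be the normal cone of $\mathcal X$ at $x$. These cones are polyhedral and finite in number. A feasible $z$ belongs to $\mathcal S(\lambda)$ if and only if $0\in\nabla f_\lambda(z)+N(z)$, in which case

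$$f_\lambda(x)-f_\lambda(z)\ge\tfrac12\sum_k\lambda_k\|A_k(x-z)\|^2\quad\text{for all }x\in\mathcal X.\tag{1}$$

We use two classical results.

- *Hoffman's bound* [8]. For each matrix $M$ there is a constant $C$ such that $\operatorname{dist}(y,\{y':My'\leqq b\})\le C\|(My-b)_+\|$ for all $y$ and all $b$ for which the system is solvable.
- *The minimax theorem.* If $\psi_1,\dots,\psi_d$ are continuous and convex on $\mathcal X$, then $\min_{\mathcal X}\max_k\psi_k=\min_{\mathcal X}\sum_k\mu_k\psi_k$ for some $\mu$ in the unit simplex. Every minimizer on the left is a minimizer on the right.

Let $V_k:=\operatorname{range}(A_k^\intercal)+\mathbb Rc_k$, the span of the gradients of $f_k$. Given an ordering of the objectives, call $k$ a *pivot* if $V_k\not\subseteq V_1+\dots+V_{k-1}$. The first index is always a pivot. The *depth* $\nu$ of (Q) is the largest number of pivots in any ordering. Thus $1\le\nu\le\min\{d,q\}$, and $\nu=1$ when all Hessians are positive definite.

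Let $\Pi$ be the orthogonal projection onto $V_1+\dots+V_d$. In every ordering,

$$\|\Pi v\|\lesssim\sum_{k\text{ pivot}}\big(\|A_kv\|+|c_k^\intercal v|\big),\tag{2}$$

because both sides are seminorms with the same kernel.

**Lemma 1** *For $x,y\in\mathcal X$, there exists $y'\in\mathcal X$ with $f(y')=f(y)$ and $\|x-y'\|\lesssim\|\Pi(x-y)\|$.*

*Proof* Apply Hoffman's bound at $x$ to the system $y'\in\mathcal X$, $\Pi y'=\Pi y$, and use $f=f\circ\Pi$. ∎

## 2 The Main Result

### 2.1 Statement of the Theorems and Corollary

**Theorem 1** *Let Assumption 1 hold, and let $\gamma:=\min\{\nu+1,q\}$. For every sample with dispersion $t$:*

1. *$\operatorname{dist}(\mathcal P,\mathcal P_m)\lesssim t^{1/\min\{\gamma,d\}}$, and if $f$ is one-to-one on $\mathcal E$, then $\operatorname{dist}(\mathcal E,\mathcal E_m)\lesssim t^{1/\gamma}$;*
2. *$\operatorname{dist}(\mathcal P_m,f(\mathcal W))\lesssim t^{1/\min\{\gamma,d\}}$ and $\operatorname{dist}(\mathcal E_m,\mathcal W)\lesssim t^{1/\gamma}$.*

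Since $\nu\le d$ and $\mathcal X$ is bounded, we obtain the following corollary.

**Corollary 1** *Under Assumptions 1 and 2,*
$$\mathbb H(\mathcal E,\mathcal E_m)\lesssim t^{1/\min\{d+1,q\}}\qquad\text{and}\qquad\mathbb H(\mathcal P,\mathcal P_m)\lesssim t^{1/\min\{d,q\}}.$$

Neither exponent can be improved for any $d$ and $q$, even for the coverage error on a grid.

**Theorem 2** *For all $d,q\ge2$, there are problems (A) and (B), satisfying Assumptions 1 and 2, with the following property. For each problem and every small enough $h>0$, some rotated and translated copy of $h\mathbb Z^q$ meets $\mathcal X$ in a sample with dispersion $t\lesssim h$ such that*

1. *$\operatorname{dist}(\mathcal E,\mathcal E_m)\gtrsim t^{1/\min\{d+1,q\}}$ in problem (A);*
2. *$\operatorname{dist}(\mathcal P,\mathcal P_m)\gtrsim t^{1/\min\{d,q\}}$ in problem (B).*

The last theorem measures how much of $\mathcal E$ is lost when the weights are bounded away from zero. For $\varepsilon\in(0,1]$, let $\mathcal E^\varepsilon\subseteq\mathcal E$ be the union of $\mathcal S(\lambda)$ over $\lambda\in[\varepsilon,1]^d$.

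**Theorem 3** *Under Assumption 1, $\mathbb H(\mathcal E,\mathcal E^\varepsilon)\lesssim\varepsilon^{1/\min\{\nu,d-1\}}$. If $q\ge d$, some problem satisfying Assumptions 1 and 2 has $\mathbb H(\mathcal E,\mathcal E^\varepsilon)\gtrsim\varepsilon^{1/(d-1)}$ for all small enough $\varepsilon$.*

### 2.2 Overview of the Proof Technique and Paper Organization

Part 1 (§3) proves the lower bounds. We build a chain of objectives in which a gain of order $r^{n+1}$ in one variable pays for a displacement of order $r$ in another.

Part 2 (§4) proves the upper bound in Theorem 3. If the sorted weights of a weighted sum drop by a factor smaller than $\rho$, we raise that factor to about $\rho$ while moving the minimizer by only $O(\rho)$. There are at most $d-1$ drops, so the final weights differ by a factor $O(\rho^{1-d})$.

Part 3 (§5) proves Theorem 1. The rebalanced weights give errors of order $\rho+\sqrt{t\rho^{1-d}}$ in the decision space and $\rho+t\rho^{1-d}$ in the objective space, and we optimize over $\rho$. Counting pivots instead of objectives gives the dependence on $\nu$ and $q$. We conclude in §6 and collect supporting results in §A.

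## 3 Proof Part 1: The Lower Bounds

### 3.1 Two Families of Problems

Fix $n\in\{1,\dots,q-1\}$, and write points as $(x,w)\in\mathbb R^n\times\mathbb R^{q-n}$. Let

$$\mathcal X:=\{(x,w):0\le x_n\le x_k\le 1/8\text{ for }1\le k\le n,\ \ w\in[0,1/8]^{q-n}\}.$$

With $|w|:=\sum_jw_j$ and the convention $x_0=x_{n+1}=0$, define

$$g_k(x,w):=|w|+x_k^2-x_{k-1},\qquad k=1,\dots,n+1.$$

Problem $(\mathrm A_n)$ has objectives $g_1,\dots,g_n$, and problem $(\mathrm B_n)$ has objectives $g_1,\dots,g_{n+1}$. Example 1 is $(\mathrm A_2)$. The chain $x_k^2-x_{k-1}$ is a standard source of poor error bounds for inequality systems [15,18]. We add the variable $w$, through which the sample will act, and the constraints $x_n\le x_k$, which ensure $\mathcal W=\mathcal E$.

**Lemma 2** *Both problems satisfy Assumption 2. The efficient set is $\mathcal X\cap\{w=0,\ x_n=0\}$ for $(\mathrm A_n)$ and $\mathcal X\cap\{w=0\}$ for $(\mathrm B_n)$.*

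*Proof* If $w\ne0$, then $(x,0)$ strictly dominates $(x,w)$. In $(\mathrm A_n)$, consider $(x,0)$ with $x_n>0$, so that $x_1,\dots,x_n>0$. Set $v_n=1$ and $v_{k-1}=x_kv_k$ for $k=n,\dots,2$. Since $0<v_k\le1$, the direction $(-v,0)$ is feasible. Along it, $g_k$ has derivative at most $-x_kv_k<0$ for each $k\le n$. Hence $\mathcal W$ is contained in the stated set in both problems.

Now let $(x,0)$ belong to the stated set, and let $(x',w')\in\mathcal X$ be no worse in every objective. Then

$$(x_k')^2-x_k^2\le x_{k-1}'-x_{k-1}-|w'|,\qquad k=1,\dots,n.\tag{3}$$

By induction, $x_k'\le x_k$ for all $k$. Also $x_n'\ge x_n$, by feasibility in $(\mathrm A_n)$ and by the objective $g_{n+1}$ in $(\mathrm B_n)$. Thus $x_n'=x_n$, and reading (3) backward gives $x'=x$ and $w'=0$. So $(x,0)$ is efficient, and no other feasible point has its image. ∎

*Remark 1* In $(\mathrm A_d)$, take $x_k=\varepsilon^{2^{-k}}$ for $k<d$, $x_d=0$, and $w=0$, with $\varepsilon$ small. No objective exceeds its value at the efficient point $0$ by more than $\varepsilon$, yet the distance to $0$ is at least $\varepsilon^{2^{1-d}}$. Thus an error bound at a fixed efficient point cannot give Theorem 1 for large $d$.

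### 3.2 A Tilted Grid

Given $h>0$, define $r$ by $h=4\cdot14^{n-1}r^{n+1}$, and let $\alpha:=\arctan h$. Let $\mathcal X_m$ consist of the feasible points with $x_k\in h\mathbb Z$ for $k<n$, $w_j\in h\mathbb Z$ for $j\ge2$, and

$$(x_n,w_1)=(r,0)+ih(\cos\alpha,\sin\alpha)+lh(-\sin\alpha,\cos\alpha),\qquad i,l\in\mathbb Z.$$

Since $\mathcal X$ is convex and contains a ball, every feasible point is within $O(h)$ of a feasible ball of radius $h\sqrt q/2$. Each such ball contains a grid point, so $t\lesssim h$.

Every grid point satisfies $w_1=h(x_n-r)+lh/\cos\alpha$. A feasible grid point with $x_n<r$ therefore has $l\ge1$. Hence, for $r\le1/2$,

$$(x,w)\in\mathcal X_m\text{ and }x_n<r\quad\Longrightarrow\quad|w|\ge h/2.\tag{4}$$

Let $\bar x:=(2r,\dots,2r,0)\in\mathbb R^n$ and $\mathcal U:=\{(x,w)\in\mathcal X:\|x-\bar x\|_\infty<r\}$. For small $r$, the point $(\bar x,0)$ is efficient in both problems.

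**Lemma 3** *For small enough $h$, $\mathcal E_m\cap\mathcal U=\emptyset$ in both problems.*

*Proof* Put $D_k:=(14r)^{n-1-k}r^2$ for $0\le k\le n-1$, so that $D_0=h/4$. For small $h$, we have $4r\le1/8$ and $h\le D_k\le r/2$ for $1\le k\le n-1$. For these $k$, choose a multiple $\Delta_k$ of $h$ in $[D_k,2D_k]$. Set $\Delta_0:=0$.

Let $(x,w)\in\mathcal X_m\cap\mathcal U$. Define $x_k':=x_k+\Delta_k$ for $k<n$ and $x_n':=r$. Since $r<x_k'<4r$ for $1\le k<n$, the point $(x',0)$ is a feasible grid point. Moreover,

$$(x_k')^2-x_k^2\le7r\Delta_k\le D_{k-1}\quad(1\le k<n),\qquad(x_n')^2-x_n^2\le r^2=D_{n-1}.$$

By (4), for $1\le k\le n$,

$$g_k(x',0)-g_k(x,w)\le-h/2+D_{k-1}-\Delta_{k-1}\le-h/4.$$

Also $g_{n+1}(x',0)<g_{n+1}(x,w)$, because $x_n'>x_n$. So $(x',0)$ strictly dominates $(x,w)$. ∎

### 3.3 Proof of Theorem 2 and the Lower Bound in Theorem 3

Let (A) be $(\mathrm A_n)$ with $n=\min\{d,q-1\}$, and let (B) be $(\mathrm B_n)$ with $n=\min\{d,q\}-1$. If there are fewer than $d$ objectives, repeat $g_1$; this does not affect dominance.

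By Lemma 3, $\operatorname{dist}((\bar x,0),\mathcal E_m)\ge r\gtrsim t^{1/(n+1)}$, which proves Part 1 of Theorem 2.

For Part 2, write $g=(g_1,\dots,g_{n+1})$, and note that $x_k=g_1-g_{k+1}-x_1^2+x_{k+1}^2$ for $1\le k\le n$. All coordinates lie in $[0,1/8]$, so every feasible point satisfies

$$\|x-\bar x\|_\infty\le2\|g(x,w)-g(\bar x,0)\|_\infty+\tfrac12\|x-\bar x\|_\infty.$$

Lemma 3 now gives $\operatorname{dist}(f(\bar x,0),\mathcal P_m)\ge r/4\gtrsim t^{1/(n+1)}$.

For Theorem 3, take $(\mathrm B_{d-1})$ and set $r=\varepsilon^{1/(d-1)}/6$. Suppose that $(x,w)\in\mathcal U\cap\mathcal S(\lambda)$ with $\lambda\in[\varepsilon,1]^d$. Each $x_k$ can be increased feasibly, so optimality gives $\lambda_{k+1}\le2x_k\lambda_k<6r\lambda_k$. Then $\lambda_d<(6r)^{d-1}=\varepsilon$, a contradiction. Hence $\operatorname{dist}((\bar x,0),\mathcal E^\varepsilon)\ge r$. ∎

## 4 Proof Part 2: Rebalancing the Weights

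We return to the general problem (Q). We split sorted weights at their large gaps, an idea familiar from layered least squares [17].

### 4.1 Rescaling the Trailing Weights

The next lemma lets us enlarge or delete the weights after position $k$ at a small cost. It relies on Lemma 6 in §A.1, a sensitivity bound whose constant does not depend on the weights.

**Lemma 4** *Fix an ordering of the objectives, an index $k\le d$, a point $x\in\mathcal X$, and weights $\lambda_1,\dots,\lambda_k\ge0$. Let $\sigma$ be the least weight of a pivot $i\le k$, and suppose $\sigma>0$. Suppose that $p\in\mathbb R^q$ and $\tau,\mu_{k+1},\dots,\mu_d\ge0$ satisfy*

$$p\in\sum_{i\le k}\lambda_i\nabla f_i(x)+N(x),\qquad\tau p=-\sum_{i>k}\mu_i\nabla f_i(x).$$

*If $\delta:=|\tau-1|\,\|p\|/\sigma$ is small enough, then there are weights $\lambda'$ such that $\lambda_i/2\le\lambda_i'\le2\lambda_i$ for $i\le k$, $\lambda_i'=\mu_i$ for $i>k$, and $\operatorname{dist}(x,\mathcal S(\lambda'))\lesssim\delta$.*

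*Proof* Consider the polyhedral system

$$v+\xi=p,\qquad v\in V_1+\dots+V_k,\qquad\xi\in N(x).$$

It has a solution $(v,\xi)$ with $v=\sum_{i\le k}\lambda_i\nabla f_i(x)$. With right side $\tau p$, it has the solution $(\tau v,\tau\xi)$. By Hoffman's bound, the latter system also has a solution $(v',\xi')$ with $\|v'-v\|\lesssim\delta\sigma$. The constant is uniform because only finitely many subspaces and cones occur.

The spaces $V_i$ of the pivots $i\le k$ span $V_1+\dots+V_k$. Since $c_i=\nabla f_i(x)-A_i^\intercal A_ix$ and $\mathcal X$ is bounded, we can write

$$v'-v=\sum_{i\le k,\ i\text{ pivot}}\big(\alpha_i\nabla f_i(x)-A_i^\intercal u_i\big),\qquad|\alpha_i|+\|u_i\|\lesssim\delta\sigma.$$

For these pivots, set $\lambda_i':=\lambda_i+\alpha_i$ and $y_i:=u_i/\lambda_i'$. If $\delta$ is small enough, then $|\alpha_i|\le\lambda_i/2$ and $\|y_i\|\lesssim\delta$. For the other indices, set $y_i:=0$, with $\lambda_i':=\lambda_i$ if $i\le k$ and $\lambda_i':=\mu_i$ if $i>k$. Then

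$$\sum_{i=1}^d\lambda_i'\big(\nabla f_i(x)-A_i^\intercal y_i\big)+\xi'=v'-\tau p+\xi'=0,$$

and Lemma 6 completes the proof. ∎

### 4.2 A Nearby Efficient Point with Moderate Trade-Offs

For $i\ge2$, let $\pi(i)$ be the largest pivot less than $i$.

**Lemma 5** *Let $z\in\mathcal E$, and let $\rho>0$ be small enough. There exist an ordering of the objectives, positive weights $\lambda$, and $z'\in\mathcal S(\lambda)$ such that $\|z'-z\|\lesssim\rho$ and*

$$\lambda_l\lesssim\lambda_i\quad\text{for all }i<l,\tag{5}$$
$$\lambda_i\gtrsim\rho\,\lambda_{\pi(i)}\quad\text{for all }i\ge2.\tag{6}$$

*Proof* We first approximate $z$ using positive weights of uncontrolled size. This is the density theorem of [1], which we derive in the decision space by the augmented Tchebycheff method [13]. For $\varepsilon>0$, let $z_\varepsilon$ minimize

$$\max_k\big(f_k(x)-f_k(z)\big)+\varepsilon\sum_k\big(f_k(x)-f_k(z)\big)$$

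over $\mathcal X$. By the minimax theorem, $z_\varepsilon$ minimizes a positively weighted sum. The minimum value above is at most zero, so any limit point $\bar z$ as $\varepsilon\to0$ satisfies $f(\bar z)\leqq f(z)$. By convexity and efficiency, $f$ is constant on the segment from $z$ to $\bar z$, which implies $\Pi\bar z=\Pi z$. Lemma 1 therefore gives points arbitrarily close to $z$ that have the same image as some $z_\varepsilon$.

Thus there are positive weights $\lambda$ and $z'\in\mathcal S(\lambda)$ with $\|z'-z\|\le\rho$. Order the objectives so that $\lambda_1\ge\dots\ge\lambda_d$, and keep this ordering from now on.

For $k=1,\dots,d-1$, suppose that (5) holds and that (6) holds for $2\le i\le k$. We modify $\lambda$ and $z'$ to extend (6) to $i=k+1$. Let $\sigma$ be the least weight of a pivot $i\le k$. By (5), $\sigma\gtrsim\lambda_{\pi(k+1)}$. If $\lambda_{k+1}\ge\rho\sigma$, no change is needed. Otherwise, apply Lemma 4 at $z'$ with

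$$\tau=\frac{\rho\sigma}{\lambda_{k+1}}>1,\qquad\mu_i=\tau\lambda_i,\qquad p=-\sum_{i>k}\lambda_i\nabla f_i(z').$$

By (5), $\|p\|\lesssim\lambda_{k+1}$, so $\delta\lesssim\rho$. We obtain positive weights $\lambda'$ and a point of $\mathcal S(\lambda')$ within $O(\rho)$ of $z'$.

The first $k$ weights change by factors of at most two, and $\lambda'_{k+1}=\rho\sigma$. Hence (6) holds for $2\le i\le k+1$. Property (5) persists among the first $k$ weights and among the remaining ones. It also holds across the two groups: the first $k$ weights are $\gtrsim\rho\sigma$ by (6), while the others are $\lesssim\rho\sigma$. There are $d-1$ steps, so all constants depend only on $f$ and $\mathcal X$. ∎

Iterating (6) and using (5), we find

$$\lambda_i\gtrsim\rho^{\,j(i)}\max_k\lambda_k,\qquad j(i):=\text{the number of pivots less than }i.\tag{7}$$

Since $j(i)\le\min\{\nu,d-1\}$, taking $\rho$ to be a large constant multiple of $\varepsilon^{1/\min\{\nu,d-1\}}$ proves the upper bound in Theorem 3 for small $\varepsilon$. For the remaining $\varepsilon$, the bound holds because $\mathcal X$ is bounded. ∎

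## 5 Proof Part 3: The Upper Bounds

It suffices to prove Theorem 1 for small enough $t$. Define

$$\omega_k(x):=t\|\nabla f_k(x)\|+t^2\|A_k\|^2>0,\qquad\Gamma(\lambda,x):=\sum_k\lambda_k\omega_k(x)\lesssim t\max_k\lambda_k.$$

We use one observation in both parts. If an ordering has at least $\gamma$ pivots, then $\gamma=q$ and there are exactly $q$ pivots. In that case $V_1=\mathbb Ra$ for a unit vector $a$, and every objective before the second pivot has gradient parallel to $a$.

### 5.1 The Coverage Error

Fix $z\in\mathcal E$, and take the ordering, $\lambda$, and $z'$ from Lemma 5, with $\rho$ chosen below. Some sample point $\tilde x$ is within $t$ of $z'$, and some $x\in\mathcal E_m$ satisfies $f(x)\leqq f(\tilde x)$. Thus $f_k(x)-f_k(z')\le\omega_k(z')$ for all $k$.

Write $\Gamma=\Gamma(\lambda,z')$. Combining these inequalities with (1), and in particular with $f_\lambda(x)\ge f_\lambda(z')$, gives

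$$\lambda_k|f_k(x)-f_k(z')|\le\Gamma,\qquad\lambda_k\|A_k(x-z')\|^2\le2\Gamma.\tag{8}$$

These bounds hold for any positive weights with $z'\in\mathcal S(\lambda)$.

First take $\rho=t^{1/d}$. By (7) and (8), $\|f(x)-f(z')\|\lesssim t\rho^{1-d}=\rho$. Since $f$ is Lipschitz on $\mathcal X$,

$$\operatorname{dist}(\mathcal P,\mathcal P_m)\lesssim t^{1/d}.\tag{9}$$

Next take $\rho=t^{1/\gamma}$, and let $\theta$ be the least weight of a pivot. We claim that the weights can be chosen, without changing $z'$ or the ordering, so that

$$\Gamma\lesssim\rho^2\theta.\tag{10}$$

If there are at most $\gamma-1$ pivots, then (7) gives $\theta\gtrsim\rho^{\gamma-2}\max_k\lambda_k$, and (10) follows.

Otherwise there are $q=\gamma$ pivots. Let $l$ be the second pivot, and write $\nabla f_i(z')=\phi_ia$ for $i<l$. Scale the weights so that $\min_{i\le l}\lambda_i=1$. By (5) and (6),

$$1\le\lambda_i\lesssim1/\rho\quad(i<l),\qquad\lambda_i\lesssim1\quad(i\ge l),\qquad\theta\gtrsim\rho^{q-2}.\tag{11}$$

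We now reduce the weights before $l$. Let $p:=-\sum_{i\ge l}\lambda_i\nabla f_i(z')$, so that $\|p\|\lesssim1$. The set $J:=\{\beta:p\in\beta a+N(z')\}$ is an interval containing $\beta^*:=\sum_{i<l}\lambda_i\phi_i$. By Hoffman's bound, it also contains some $\beta_1$ with $|\beta_1|\lesssim1$.

Put $\beta_0:=\sum_{i<l}\phi_i$. After changing the sign of $a$ if necessary, assume $\beta_0\le\beta^*$. The median $\beta$ of $\beta_0,\beta_1,\beta^*$ lies in $J$ and satisfies $|\beta|\lesssim1$ and

$$0\le\beta-\beta_0\le\beta^*-\beta_0\le\sum_{i<l,\ \phi_i>0}(\lambda_i-1)\phi_i.$$

So $\beta-\beta_0$ is $\vartheta$ times the last sum for some $\vartheta\in[0,1]$. For $i<l$, replace $\lambda_i$ by $1+\vartheta(\lambda_i-1)$ if $\phi_i>0$, and by $1$ otherwise. The new weights satisfy $\sum_{i<l}\lambda_i\phi_i=\beta\in J$, so $z'\in\mathcal S(\lambda)$ still holds. They also satisfy (11) and

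$$\sum_{i<l}\lambda_i|\phi_i|=\sum_{i<l}|\phi_i|+\beta-\beta_0\lesssim1.$$

Hence $\Gamma\lesssim t+t^2/\rho\lesssim\rho^q\lesssim\rho^2\theta$, which proves (10).

By (8) and (10), every pivot $k$ satisfies $\|A_k(x-z')\|\lesssim\rho$ and

$$|c_k^\intercal(x-z')|\le|f_k(x)-f_k(z')|+\tfrac12\|A_k(x+z')\|\,\|A_k(x-z')\|\lesssim\rho.$$

Then (2) and $\|z'-z\|\lesssim\rho$ give $\|\Pi(x-z)\|\lesssim\rho$. By Lemma 1, $x$ is within $O(t^{1/\gamma})$ of a feasible $\bar z$ with $f(\bar z)=f(z)$. Thus $\operatorname{dist}(\mathcal P,\mathcal P_m)\lesssim t^{1/\gamma}$. If $f$ is one-to-one on $\mathcal E$, then $\bar z=z$. Together with (9), this proves Part 1 of Theorem 1. ∎

### 5.2 The Distance from the Discretized Efficient Set

Fix $x\in\mathcal E_m$. For $y\in\mathcal X$, choose a sample point $\tilde y$ within $t$ of $(x+y)/2$. Expanding $f_k$ at $x$ gives

$$f_k(\tilde y)-f_k(x)\le\tfrac12\nabla f_k(x)^\intercal(y-x)+\tfrac14\|A_k(y-x)\|^2+\omega_k(x)=\tfrac12\big(f_k(y)-f_k(x)\big)+\omega_k(x).$$

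The left side is nonnegative for some $k$. So $\max_k\{f_k(y)-f_k(x)+2\omega_k(x)\}\ge0$ for all $y\in\mathcal X$. By the minimax theorem, after scaling and reordering, there are weights $1=\lambda_1\ge\dots\ge\lambda_d\ge0$ with

$$f_\lambda(x)-\min_{\mathcal X}f_\lambda\le2\Gamma,\qquad\Gamma:=\Gamma(\lambda,x)\lesssim t.\tag{12}$$

Let $\rho>0$ be small. As in Ekeland's principle [5], let $x'$ minimize $f_\lambda(y)+(2\Gamma/\rho)\|y-x\|$ over $y\in\mathcal X$. By (12), $\|x'-x\|\le\rho$. By optimality, there is $p_0\in\nabla f_\lambda(x')+N(x')$ with $\|p_0\|\le2\Gamma/\rho$.

Let the pivots be $k_1<\dots<k_s$, with weights $1=\sigma_1\ge\dots\ge\sigma_s$. Put $k_{s+1}:=d+1$ and $\sigma_{s+1}:=0$. Let $j$ be the first index with $\sigma_{j+1}<\rho\sigma_j$, so that $\sigma_j\ge\rho^{j-1}$. Apply Lemma 4 at $x'$ with $k=k_{j+1}-1$, $\tau=0$, $\mu=0$, and

$$p=p_0-\sum_{i>k}\lambda_i\nabla f_i(x'),\qquad\|p\|\lesssim\Gamma/\rho+\rho\sigma_j.$$

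The resulting weights are nonzero, so

$$\Gamma\lesssim\rho^2\sigma_j\quad\Longrightarrow\quad\operatorname{dist}(x,\mathcal W)\lesssim\rho.\tag{13}$$

First take $\rho=t^{1/d}$. If $j\le d-1$, then (13) applies. If $j=d$, then every weight is at least $\rho^{d-1}$. Choose $z\in\mathcal E$ with $f(z)\leqq f(x)$. By (12), $\|f(x)-f(z)\|\le2\Gamma\rho^{1-d}\lesssim\rho$. In either case,

$$\operatorname{dist}(f(x),f(\mathcal W))\lesssim t^{1/d}.\tag{14}$$

Next take $\rho=t^{1/\gamma}$. We show that $\operatorname{dist}(x,\mathcal W)\lesssim\rho$, so we may assume $x'\notin\mathcal W$. If $j\le\gamma-1$, then (13) applies. Otherwise $j=q=\gamma$, and hence $\sigma_2\ge\rho$ and $\sigma_j\ge\rho^{q-2}\sigma_2$.

Write $\nabla f_i(x')=\phi_ia$ for $i<k_2$. Since $x'\notin\mathcal W$, no nontrivial nonnegative combination of these gradients vanishes, so we may assume that all $\phi_i>0$. Also $-a\notin N(x')$, since otherwise $x'$ would minimize $f_1$. Only finitely many vectors $a$ and normal cones occur, so $\operatorname{dist}(-a,N(x'))\gtrsim1$. Therefore

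$$\sum_{i<k_2}\lambda_i\phi_i\lesssim\Big\|p_0-\sum_{i\ge k_2}\lambda_i\nabla f_i(x')\Big\|\lesssim t/\rho+\sigma_2\lesssim\sigma_2,$$

where we used $t/\rho\le\rho\le\sigma_2$. The gradients at $x$ and $x'$ differ by $O(\rho)$. Hence

$$\Gamma\lesssim t(\sigma_2+\rho+t)\lesssim\rho^q\sigma_2\le\rho^2\sigma_j,$$

and (13) applies again. Thus $\operatorname{dist}(\mathcal E_m,\mathcal W)\lesssim t^{1/\gamma}$. Together with (14) and the Lipschitz continuity of $f$, this proves Part 2 of Theorem 1. ∎

## 6 Concluding Remarks

Under Assumptions 1 and 2, our results identify the range of the square-root bound of [9]. In the decision space, it holds for all such problems exactly when $q=2$. In the objective space, it holds for all such problems exactly when $q=2$ or $d=2$. In higher dimensions it still holds at depth one, and the problems $(\mathrm A_n)$ show that each further unit of depth can add one to the reciprocal of the exponent. Our constants involve Hoffman constants, and we have not tried to optimize them. We leave open the exponents for feasible sets defined by convex quadratic inequalities.

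## A Supporting Results: Sensitivity and the Role of the Assumptions

### A.1 A Sensitivity Bound that Is Uniform in the Weights

Without constraints, Lemma 6 amounts to the uniform boundedness of weighted pseudoinverses [14]. Our proof adapts the sign-compatible decomposition used for the proximity theorems in [3,6,7].

**Lemma 6** *Let $\lambda$ be nonnegative, let $x\in\mathcal X$, and let $y_1,\dots,y_d$ be vectors of norm at most $\delta$. If*

$$0\in\sum_k\lambda_k\big(\nabla f_k(x)-A_k^\intercal y_k\big)+N(x),$$

*then $\operatorname{dist}(x,\mathcal S(\lambda))\lesssim\delta$.*

*Proof* Form $M$ by stacking $A_1,\dots,A_d$, the constraint matrix of $\mathcal X$, and the identity matrix. Requiring each entry of $Me$ to be nonnegative, nonpositive, or zero defines one of finitely many polyhedral cones. Fix a finite set of unit generators for each cone. Let $\eta>0$ be the least absolute value of a nonzero entry of $Me$ over all these generators $e$.

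Let $z$ be the point of $\mathcal S(\lambda)$ nearest to $x$, put $v:=z-x$, and suppose that $\|v\|>q\delta/\eta$. By Carathéodory's theorem, $v$ is a nonnegative combination of at most $q$ generators of the cone given by the signs of $Mv$. One of them, $e$, has coefficient $\alpha\ge\|v\|/q$. For every row $a^\intercal$ of $M$ with $a^\intercal e\ne0$, the numbers $a^\intercal v$ and $a^\intercal e$ have the same sign, and

$$|a^\intercal v|\ge\alpha|a^\intercal e|>\delta.\tag{15}$$

For $0<\varepsilon\le\alpha$, both $x+\varepsilon e$ and $z_\varepsilon:=z-\varepsilon e$ are feasible, since each constraint takes a value there between its values at $x$ and $z$. Now

$$\nabla f_\lambda(z_\varepsilon)^\intercal e=\sum_k\lambda_k\big(\nabla f_k(x)-A_k^\intercal y_k\big)^\intercal e+\sum_k\lambda_k\big(A_k(v-\varepsilon e)+y_k\big)^\intercal A_ke.$$

The first sum is nonnegative because $e$ is a feasible direction at $x$. By (15), the second is nonnegative row by row when $\varepsilon$ is close to zero. Convexity then gives $f_\lambda(z_\varepsilon)\le f_\lambda(z)$, so $z_\varepsilon\in\mathcal S(\lambda)$.

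The identity block of $M$ gives $e^\intercal v>0$. Hence $z_\varepsilon$ is closer to $x$ than $z$ is for $\varepsilon$ close to zero, a contradiction. ∎

### A.2 The Role of the Assumptions

*If $\mathcal W\ne\mathcal E$, then $\mathbb H(\mathcal E,\mathcal E_m)$ stays bounded away from zero along some samples with $t\to0$.* Let $x\in\mathcal W\setminus\mathcal E$, and let $x+v\in\mathcal X$ dominate $x$. For each $k$, either $\nabla f_k(x)^\intercal v<0$ or $v\perp V_k$, and the former holds for some $k$. Since $\mathcal X$ is a polytope, $v$ is a feasible direction at all feasible points near $x$. These points are therefore dominated, so $\operatorname{dist}(x,\mathcal E)>0$. The feasible points that dominate $x$ lie in the null set $\bigcup_k\{y:f_k(y)=f_k(x)\}$. Hence there are samples of arbitrarily small dispersion with $x\in\mathcal E_m$.

*Injectivity cannot be dropped in the decision space.* Let $f_1=f_2=x_1$ on $[0,1]^2$. Then $\mathcal E=\mathcal W$ is an edge, while $\mathcal E_m$ is a single point whenever the sampled values of $x_1$ are distinct.

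*The polytope cannot be replaced by an arbitrary compact convex set.* Let $\psi:[0,1]\to[0,1]$ be continuous, convex, and strictly increasing, with $\psi(0)=0$. Let $f_1=f_2=x_2$ on $\{x:|x_1|\le1,\ \psi(|x_1|)\le x_2\le1\}$, so that $\mathcal E=\mathcal W=\{0\}$. For $r\in(0,1)$, sample $(r,\psi(r))$ together with a fine net of feasible points having $x_2>\psi(r)$. Then $t\le2\psi(r)$ and $\mathbb H(\mathcal E,\mathcal E_m)\ge r$. If $\psi$ vanishes at zero faster than every power, no positive power of $t$ bounds the error.
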